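\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Two Opposite Proposals: A Short Proof That Compromise Succeeds
in Euclidean Deliberation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agents who form coalitions around proposals that they find better
than the status quo. Elkind, Grossi, Shapiro and Talmon proved that, if
distances are Euclidean and every point of $\R^d$ may be proposed, repeated
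compromises between pairs of coalitions always end with a coalition of the
largest possible size. We give a short, self-contained proof that treats all
dimensions at once. Its only geometric step is to find two opposite proposals
such that every agent who wants change approves one of them, and a largest
coalition is unanimous. The same step shows that, in these spaces, $n$ agents
can complete a successful deliberation in at most $n-1$ suitably chosen
compromises. This bound is tight.
\end{abstract}

\section{Introduction}

People who agree that something should change may still disagree on what
should replace it. If they negotiate only two groups at a time, they risk
settling into small factions and missing a proposal with much broader appeal.

\citet{egst21,egst20} introduced a model in which this risk can be analyzed.
Agents and proposals are points in a metric space, and an agent approves the
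proposals that are strictly nearer to her than the status quo. Each coalition
stands behind a proposal that its members approve. In a \emph{compromise}, two
coalitions consider a proposal, and those of their members who approve it leave
to form a new coalition, which must be larger than each of the two. The main
theorem of \citet[Theorem~3]{egst20} concerns the case where the proposal space
is all of $\R^d$ with the Euclidean distance. It says that, in whatever order
compromises are made, the process stops, and at that point all approvers of
some most-approved proposal are in one coalition.

\paragraph{Paper contribution}
We give a simpler proof of this theorem (Theorem~\ref{thm:main}). Put the
status quo at the origin and set aside the agents located there, who approve
nothing. A short step in a generic direction yields a proposal $q$ such that
all members of a largest coalition $A$ approve $q$, and every agent approves
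$q$ or $-q$ (Lemma~\ref{lem:opposite}). When no further compromise is possible:
\begin{enumerate}
\item nobody outside $A$ approves $q$, or else $A$ could grow;
\item so everybody outside $A$ approves $-q$, and these agents are in a single
coalition, or else two coalitions could merge;
\item so there are at most two coalitions, and any proposal with more than
$|A|$ approvers would give a compromise between them.
\end{enumerate}
Growing a largest coalition, merging two others, and compromising between the
last two are also the moves used in the original proof. What we simplify is the
geometry, which accounts for most of that proof. There, a case distinction on
the agents' positions comes first, and each case needs its own separation and
projection argument to produce a proposal. Here a single vector, chosen at the
outset, serves for both growing and merging. Table~\ref{tab:compare} compares
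the two arguments.

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.19\linewidth}p{0.42\linewidth}p{0.28\linewidth}}
 & \citet{egst20} & This paper\\ \hline
Construction & a bisector, a parallel to it, two rotated lines, two separating
lines & one generic vector\\[2pt]
Tools & convex separation, orthogonal projection & signs of inner products\\[2pt]
Cases & whether all agents outside $A$ lie in a wedge & none\\[2pt]
Dimension & $d=1$ from an earlier theorem, $d=2$ in full, $d>2$ by analogy
& one argument for all $d$
\end{tabular}
\caption{The geometric part of the two proofs.}
\label{tab:compare}
\end{table}

The proof has two by-products. First, in Euclidean spaces with $n$ agents, some
successful deliberation has length at most $n-1$, whatever the starting point
(Corollary~\ref{cor:short}); the bound of \citet{egst20} is $n^2+1$. Second,
the theorem remains true on $\R^d$ if distances are replaced by convex losses
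that are differentiable at the status quo (Proposition~\ref{prop:smooth}).

\paragraph{Structure of the paper}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model}
sets up the model. The proof is in Section~\ref{sec:compromise}.
Section~\ref{sec:beyond} considers other preferences, and
Section~\ref{sec:concl} closes with two questions.

\section{Related Work}\label{sec:related}

\paragraph{Deliberation.}
The model and Theorem~\ref{thm:main} are due to \citet{egst21}. The proof in
the full version of their paper \citep{egst20} is the only earlier one that we
know of. \citet[Section~3]{egg22} summarize that proof, and go on to show that
finding a most-approved proposal is NP-hard and that a deliberation can take
$\Omega(2^{\sqrt n/2})$ steps. \citet{bst25} relax the assumptions on the
agents' behavior, and use simulations to study mediators that suggest
compromises.

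\paragraph{Spatial voting.}
Comparing a small move away from the status quo with the opposite move, and
sorting voters by the sign of a directional derivative, is a classical device
in the study of majority-rule equilibria \citep{plott67}.
Lemma~\ref{lem:opposite} applies this device with a direction chosen to keep a
given coalition together. Within the present model, inequality~\eqref{eq:approve}
and the idea of shrinking a direction until it becomes an approved proposal
appear in the work of \citet[Section~3.2]{egg22}, who use them to compute
unanimously approved proposals.

\paragraph{Coalition formation.}
Termination of coalition dynamics is usually shown by means of a potential.
\citet{egst20} order the lists of coalition sizes lexicographically, and
\citet[Theorem~12]{egg22} use an exponential potential. We reproduce the latter
argument in Proposition~\ref{prop:finite}, so that our proof relies on no
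outside result.

\section{Formal Model}\label{sec:model}

We use the model of \citet{egst20}. A \emph{Euclidean deliberation space}
consists of the set of \emph{proposals} $\R^d$, where $d\ge1$, a \emph{status
quo} $r\in\R^d$, and a set $V$ of $n$ \emph{agents}. Each agent has a location
in $\R^d$, which we denote by the same letter; locations may coincide. After a
translation, $r=0$. Agent $v$ \emph{approves} proposal $p$ if
$\|v-p\|<\|v\|$, or equivalently if
\begin{equation}\label{eq:approve}
2\ip{v}{p}>\|p\|^2 .
\end{equation}
For $C\subseteq V$, we write $C^p$ for the set of agents in $C$ who approve
$p$. We assume throughout that not all agents are located at
$r$.\footnote{Otherwise nobody approves anything, no compromise is possible,
and success is only a matter of whether an empty coalition is counted as
present. The original proof also leaves this case aside.}

\begin{definition}[Coalition Structure]
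A \emph{coalition} is a pair $(C,p)$ with $C\subseteq V$ and $p\in\R^d$, where
either $p\ne r$ and $C^p=C$, or $p=r$ and no member of $C$ approves any
proposal. A \emph{coalition structure} is a finite set $\D$ of coalitions such
that each agent belongs to exactly one of them.
\end{definition}

We often refer to a coalition by its set of members.

\begin{definition}[Successful Coalition]
Let $m^*=\max_{p\ne r}|V^p|$. A proposal $p$ is \emph{most-approved} if
$|V^p|=m^*$. A coalition $(C,p)$ is \emph{successful} if $p$ is most-approved
and $|C|=m^*$.
\end{definition}

Every coalition $(C,p)$ with $p\ne r$ satisfies $|C|\le|V^p|\le m^*$, so it is
successful as soon as $|C|\ge m^*$.

\section{Compromise Transitions}\label{sec:compromise}

Coalition structures evolve according to the following rule.

\begin{definition}[Compromise Transition]\label{def:compromise}
Two distinct coalitions $(B,b),(C,c)\in\D$ can \emph{compromise on} a proposal
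$p$ if $|(B\cup C)^p|>\max\{|B|,|C|\}$. The resulting \emph{compromise
transition} replaces them with
\[
((B\cup C)^p,\,p),\qquad (B\setminus B^p,\,b),\qquad (C\setminus C^p,\,c).
\]
If all agents in $B\cup C$ approve $p$, we say that $B$ and $C$ \emph{merge}.
\end{definition}

\begin{definition}[Deliberation]
A coalition structure is \emph{terminal} if it admits no compromise transition.
A \emph{deliberation} is a maximal run of compromise transitions, that is, a
run that is infinite or ends in a terminal structure. It is \emph{successful}
if it is finite and its last structure contains a successful coalition.
\end{definition}

\begin{remark}\label{rem:inert}
An agent at $r$ approves nothing, while any other agent approves her own
location. Hence the coalitions with proposal $r$ contain exactly the agents at
$r$. Neither such a coalition nor an empty one can take part in a compromise,
since the new coalition would be a subset of the other participant. Deleting
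these coalitions and agents therefore affects neither the transitions nor
$m^*$. In the proofs below we accordingly assume that $v\ne0$ for all $v\in V$,
and that every coalition is non-empty and has a proposal other than $r$.
\end{remark}

We first check that deliberations are finite.

\begin{proposition}[\citealp{egg22}]\label{prop:finite}
Every deliberation has fewer than $2^n$ transitions.
\end{proposition}
\begin{proof}
The sum $\sum_{C\in\D}(2^{|C|}-1)$ counts the non-empty sets of agents that lie
within one coalition, so it is a non-negative integer below $2^n$. A compromise
between $B$ and $C$ increases this sum, because the new coalition has size
$k>\max\{|B|,|C|\}$, and so $2^k-1>(2^{|B|}-1)+(2^{|C|}-1)$.
\end{proof}

The next lemma contains all the geometry that we need.

\begin{lemma}\label{lem:opposite}
If no agent is located at $0$, then for every proposal $a$ there is a proposal
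$q$ such that $V^a\subseteq V^q$ and $V^q\cup V^{-q}=V$.
\end{lemma}
\begin{proof}
The proposals approved by all agents in $V^a$ form an open set containing $a$.
Finitely many hyperplanes cannot cover this set, so it contains a point $u$
with $\ip{v}{u}\ne0$ for all $v\in V$. Let $q=\varepsilon u$, where
$\varepsilon>0$ satisfies $\varepsilon\|u\|^2<2|\ip{v}{u}|$ for all $v\in V$.
By~\eqref{eq:approve}, agent $v$ approves $q$ if $\ip{v}{u}>0$, and approves
$-q$ if $\ip{v}{u}<0$. The agents in $V^a$ approve $u$, so they are of the
first kind.
\end{proof}

We can now prove the main result.

\begin{theorem}[\citealp{egst21,egst20}]\label{thm:main}
Consider a Euclidean deliberation space of any dimension, with not all agents
at $r$. Every deliberation, from every initial coalition structure, is
successful.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:finite}, the deliberation ends in a terminal
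structure. Let $(A,a)$ be a largest coalition in this structure, and take $q$
from Lemma~\ref{lem:opposite}, so that $A\subseteq V^a\subseteq V^q$.

No agent outside $A$ approves $q$, since otherwise her coalition and $A$ could
compromise on $q$. Thus all agents outside $A$ approve $-q$. Any two coalitions
other than $A$ could then merge around $-q$, so there is at most one such
coalition.

If there is none, then $|A|=|V|\ge m^*$. If there is one, say $B$, then $A$ and
$B$ cannot compromise, so $|V^p|=|(A\cup B)^p|\le|A|$ for every proposal $p$,
and again $|A|\ge m^*$. Hence $(A,a)$ is successful.
\end{proof}

The rest of the paper draws consequences from this proof. Its three steps can
also be carried out as a protocol, which turns out to be optimal in the worst
case.

\begin{corollary}\label{cor:short}
Under the assumptions of Theorem~\ref{thm:main}, from every coalition structure
there is a successful deliberation with at most $n-1$ transitions. This bound
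is tight for all $n$ and $d$.
\end{corollary}
\begin{proof}
It suffices to reach a structure with at most two coalitions, one of which has
size $m^*$, as such a structure is terminal. Choose a largest coalition $A$ and
a proposal $a$ with $A\subseteq V^a$. If all coalitions are singletons, choose
$A$ and $a$ so that $a$ is most-approved. Take $q$ from
Lemma~\ref{lem:opposite}.

Let $A$ grow by compromising on $q$, in turn, with each other coalition that
contains an approver of $q$. At each step it keeps its members, gains at least
one, and remains a largest coalition. So it becomes $V^q$ within $|V^q|-|A|$
steps, where $|A|$ denotes its initial size. If $V^q=V$, we are done. Otherwise
the remaining coalitions merge around $-q$ within $n-|V^q|-1$ steps. This
leaves two coalitions after at most $n-|A|-1$ steps. If one of them has size
$m^*$, we are done; by the choice of $a$, this happens whenever $|A|=1$.

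Otherwise $|A|\ge2$, and the two coalitions can compromise on a most-approved
proposal $p$. This creates $V^p$ and leaves at most two other coalitions.
Lemma~\ref{lem:opposite}, applied to $p$, gives a proposal $q'$, and
$V^{q'}=V^p$ because $p$ is most-approved. So all agents outside $V^p$ approve
$-q'$, and at most one merge finishes the run. Its length is at most
$n-|A|+1\le n-1$.

For tightness, place $n$ agents at the same point other than $r$, in singleton
coalitions. Success requires them to unite, and a transition lowers the number
of non-empty coalitions by at most one.
\end{proof}

\section{Beyond Euclidean Distance?}\label{sec:beyond}

Theorem~\ref{thm:main} depends on the agents' preferences only through
Lemma~\ref{lem:opposite}, and that lemma holds more generally.

\begin{proposition}\label{prop:smooth}
Let the set of proposals be $\R^d$. Suppose that each agent $v$ has a convex
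loss function $f_v\colon\R^d\to\R$ that is differentiable at $r$, and that she
approves $p$ if and only if $f_v(p)<f_v(r)$. If some agent approves some
proposal, then every deliberation is successful.
\end{proposition}
\begin{proof}
Take $r=0$, and delete the agents who approve nothing as in
Remark~\ref{rem:inert}. It suffices to establish the conclusion of
Lemma~\ref{lem:opposite}. Let $g_v=-\nabla f_v(0)$. Convexity gives
$f_v(p)\ge f_v(0)-\ip{g_v}{p}$, so $\ip{g_v}{p}>0$ whenever $v$ approves $p$.
In particular, $g_v\ne0$ for all $v\in V$, and the open set
$\{u:\ip{g_v}{u}>0\text{ for all }v\in V^a\}$ contains $a$. Pick $u$ in this
set with $\ip{g_v}{u}\ne0$ for all $v\in V$. Since
\[
f_v(\pm\varepsilon u)=f_v(0)\mp\varepsilon\ip{g_v}{u}+o(\varepsilon),
\]
the proposal $q=\varepsilon u$ has both required properties for all
sufficiently small $\varepsilon>0$.
\end{proof}

Taking $f_v(p)=\|v-p\|_s^s$ covers the $\ell_s$ distances with $1<s<\infty$.
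Differentiability cannot simply be dropped: the $3$-hypercube counterexample of
\citet{egst20} remains one for the $\ell_1$ distance when every point of $\R^3$
may be proposed.

\begin{example}\label{ex:l1}
In $\R^3$ with the $\ell_1$ distance and $r=0$, let $v_1=e_1$, $v_2=e_2$,
$v_3=e_1+e_2$, $v_4=e_3$ and $v_5=e_1+e_3$, where $e_1,e_2,e_3$ is the standard
basis. Consider the coalitions $(\{v_1\},e_1)$, $(\{v_2,v_3\},e_2)$ and
$(\{v_4,v_5\},e_3)$. If $v$ and $w$ have disjoint supports, then
$\|v-w\|_1=\|v\|_1+\|w\|_1$, so by the triangle inequality no proposal is
approved by both. A compromise must gather at least three agents from two
coalitions, and hence all of $\{v_2,v_3\}$ or all of $\{v_4,v_5\}$ together
with an outsider. But each of $v_2$ and $v_4$ has support disjoint from that of
every agent outside her coalition. The structure is therefore terminal,
although $v_1$, $v_3$ and $v_5$ all approve $e_1$.
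\end{example}

\section{Conclusions and Future Work}\label{sec:concl}

Compromise succeeds in Euclidean spaces because the agents who want change can
be divided into two unanimous camps without splitting a given coalition. This
fact gives both the success theorem and the tight bound of $n-1$ on the length
of a shortest successful deliberation.

We leave two questions. The first is to determine exactly which norms on $\R^d$
guarantee success; Proposition~\ref{prop:smooth} and Example~\ref{ex:l1} give
partial answers. The second concerns speed. The protocol of
Corollary~\ref{cor:short} chooses its proposals using the locations of all
agents. Can a linear bound be achieved if each pair of coalitions must choose
its proposal knowing only the locations of its own members?

\end{document}
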